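# Separating Corrupted Camera Directions: All About that Great Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Shi and Lerman that the expected All-About-that-Base (AAB) statistic separates the uncorrupted pairwise directions from most of the corrupted ones. The proof rests on the fact that a uniformly random direction is rarely close to a great circle, even on average over an arbitrary family of circles. It needs no result on how the cameras are spread in space, and it removes a factor $\sqrt{\log n}$ from the hypothesis. We also make explicit which variables the expectation holds fixed, and show that two stronger interpretations of the theorem are false.

## 1. Introduction

A global Structure from Motion pipeline estimates camera locations from the directions between pairs of cameras. Wrong keypoint matches corrupt some of these directions, so it is useful to screen them before solving for the locations. The AAB statistic of Shi and Lerman [9] scores each direction by how badly it fails to close the triangles that contain it. This paper gives a simpler proof of their guarantee for this statistic.

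### 1.1. Previous Works

Robust location solvers include LUD [7] and ShapeFit [2], whose exact recovery guarantees appear in [3] and [2]. Screening before solving was proposed in 1DSfM [11], without a guarantee.

Theorem 4.1 of [9] provides a guarantee for screening by the AAB statistic. Its proof treats three cases for uncorrupted edges and three for corrupted ones, and evaluates a spherical integral. It also imports Lemma 18 of [2], which says that Gaussian locations are "well-distributed" along a random graph. That estimate is uniform over all edges and all directions, and it is the source of the factor $\sqrt{\log n}$.

We know of no other proof of the theorem. Later guarantees concern reweighted methods without noise, and they also rely on uniform lower bounds. Cycle-Sync [4] uses the worst ratio of inconsistency to corruption over the corrupted edges, and TriDE [1] assumes well-distributed triangles. The instability of the AAB inconsistency on thin triangles is noted in [4]. The sensitivity of such triangles in location estimation is studied in [5].

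### 1.2. Contribution of This Work

The theorem allows a fraction of the corrupted edges to be missed, so a uniform lower bound is unnecessary. We fix an arbitrary configuration of cameras and use only the randomness of the corrupted direction itself. Its distance from any fixed plane through the origin is uniform on $[0,1]$, and an average of uniform variables is unlikely to be small, however they depend on each other.

The last fact is the inequality of Rüschendorf [8] and Meng [6] for averages of p-values (see also [10]). We include its standard one-line proof. Applying it here eliminates well-distributedness and all case analysis for corrupted edges. For uncorrupted edges, a union bound replaces the spherical integral.

From [9] we keep the outline of an upper bound, a lower bound and a Chernoff count, and the idea of bounding the distance to an arc by the distance to its plane. We use no lemma of [9] or [2]. The whole proof is in Section 4.1, and the appendix is not needed for it.

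## 2. Setting for Location Estimation

We use the uniform corruption model UC$(n,p,q,\sigma)$ of [9], a variant of the model of [7]. The locations $V=(t_1,\dots,t_n)$ are i.i.d. $N(0,I_3)$, and $G=([n],E)$ is an independent Erdős–Rényi graph $G(n,p)$. Write

$$\ell_{ij}=\|t_i-t_j\|,\qquad \gamma^*_{ij}=(t_i-t_j)/\ell_{ij}.$$

Each edge is independently placed in the corrupted set $E_b$ with probability $q$, and otherwise in the uncorrupted set $E_g$. We call this its *status*. The measured direction is

$$\gamma_{ij}=\begin{cases}v_{ij},& ij\in E_b,\\[2pt] \dfrac{\gamma^*_{ij}+\sigma\xi_{ij}}{\|\gamma^*_{ij}+\sigma\xi_{ij}\|},& ij\in E_g,\end{cases}\tag{1}$$

where the vectors $v_{ij},\xi_{ij}$ for $i<j$ are independent and uniform on $S^2$. Reversing an edge changes the signs of its vectors.

## 3. The Statistic for Corruption Detection

Section 3.1 recalls the definitions of [9], and Section 3.2 specifies the expectation.

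### 3.1. AAB Inconsistency and the Naive Statistic

For $\gamma_1,\gamma_2\in S^2$, let $\Omega(\gamma_1,\gamma_2)$ be the set of unit vectors of the form $-\lambda_1\gamma_1-\lambda_2\gamma_2$ with $\lambda_1,\lambda_2>0$. These are the directions that close a triangle with $\gamma_1$ and $\gamma_2$. The AAB inconsistency of $v\in S^2$ is

$$I(v;\gamma_1,\gamma_2)=\inf_{\gamma\in\Omega(\gamma_1,\gamma_2)}\angle(v,\gamma)\in[0,\pi].\tag{2}$$

Let $C_{ij}$ be the set of common neighbors of $i$ and $j$. The naive AAB statistic $S(ij)$ is the mean of $I(\gamma_{ij};\gamma_{jk},\gamma_{ki})$ over $s\ge1$ independent uniform samples $k\in C_{ij}$.

### 3.2. The Expected Statistic

The theorem of [9] compares expected values of $S(ij)$ without specifying the conditioning. Its proof keeps the corruption level of $ij$ fixed, and averages over the statuses and measurements of the other two sides of each triangle. Accordingly, we set

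$$\bar S(ij)=\mathbb E\big[S(ij)\mid G,\ L_{ij},\ \gamma_{ij},\ \text{status of }ij\big],\tag{3}$$

and treat two choices of the location data $L_{ij}$ at once:

- *Averaged locations:* $L_{ij}=\gamma^*_{ij}$. By rotation invariance, $\bar S(ij)$ is then a function of the corruption level $\angle(\gamma_{ij},\gamma^*_{ij})$ alone.
- *Fixed locations:* $L_{ij}=V$.

Let $k$ denote a uniform sample from $C_{ij}$, and let $\mathbb E_{ij}$ denote expectation given $G$ and $L_{ij}$. The effect of noise on an edge is governed by the mean ratio of perimeter to base,

$$\kappa_{ij}=\mathbb E_{ij}\left[\frac{\ell_{ij}+\ell_{jk}+\ell_{ki}}{\ell_{ij}}\right].\tag{4}$$

## 4. Theoretical Guarantee for Outlier Separation

A single explicit threshold separates the two kinds of edges.

**Theorem 4.1.** *Let $n\ge3$, $c>0$ and $\epsilon\in(0,1]$, and consider UC$(n,p,q,\sigma)$ with*

$$npq\epsilon\ge c,\qquad np^2\ge21\log n,\qquad q+\sigma\le\epsilon/128.$$

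*(i) Suppose that the locations are averaged, or that they are fixed and $\sigma=0$. With probability at least $1-n^{-5}-e^{-c(n-1)/6}$, every $C_{ij}$ is nonempty and there is a set $E'\subseteq E_b$ with $|E'|\ge(1-\epsilon)|E_b|$ and*

$$\min_{ij\in E'}\bar S(ij)>\frac{\epsilon}{8}\ge\max_{ij\in E_g}\bar S(ij).\tag{5}$$

*(ii) If the locations are fixed and $\sigma>0$, the same holds with the maximum restricted to the edges of $E_g$ that satisfy $\sigma\kappa_{ij}\le\epsilon/50$.*

Theorem 4.1 of [9] asserts that the minimum exceeds the maximum with probability $1-O(n^{-5})$, assuming

$$n=\Omega(1/pq\epsilon),\qquad np^2(1-q)^2\ge C_0\log n,\qquad q+\sigma<C\epsilon/\sqrt{\log n}.$$

With $C_0=21$ and $C=1/128$, these hypotheses imply ours.

The statement in [9] defines $E_g$ by the equality $\gamma_{ij}=\gamma^*_{ij}$. Almost surely, that set agrees with ours when $\sigma=0$ and is empty when $\sigma>0$. Thus the theorem as printed follows for both averaged and fixed locations.

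The proof in [9] lets $E_g$ include the noisy uncorrupted edges, as we do. Part (i) gives this stronger form for averaged locations. The threshold in (5) is deterministic, so we also obtain the comparison made in that proof, between corrupted edges at fixed locations and $\mathbb E[S(ij)\mid ij\in E_g]$.

If the locations are fixed on both sides and $E_g$ includes noisy edges, some restriction as in (ii) is necessary. The bound $I\le\pi\sigma$ for uncorrupted triangles in [9, Section 4.1.3] fails when the base is very short, and Appendix A shows that the unrestricted conclusion fails too. It also shows that the expectation cannot be taken over the samples $k$ alone.

### 4.1. Proof of Theorem 4.1

Section 4.1.1 writes $\bar S(ij)$ as a function of $\gamma_{ij}$. Section 4.1.2 deduces the theorem from two inequalities, which are proved in Sections 4.1.3 and 4.1.4.

#### 4.1.1. Preliminaries

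The probability that some $C_{ij}$ is empty is at most

$$n^2(1-p^2)^{n-2}\le n^2e^{-np^2/3}\le n^{-5}.$$

Consider an edge with $C_{ij}\neq\emptyset$. Its status and measurement depend only on $\gamma^*_{ij}$ and on randomness that no other edge uses. Hence

$$\bar S(ij)=F_{ij}(\gamma_{ij}),\qquad\text{where}\quad F_{ij}(v)=\mathbb E_{ij}\,I(v;\gamma_{jk},\gamma_{ki}).\tag{6}$$

For both choices of $L_{ij}$, the function $F_{ij}$ is determined by $G$ and $V$.

For averaged locations, rotation invariance shows that conditioning on $\gamma^*_{ij}$ does not affect (4). Each squared side length has law $2\chi^2_3$, so $\mathbb E\,\ell_{jk}^2=\mathbb E\,\ell_{ki}^2=6$ and $\mathbb E\,\ell_{ij}^{-2}=1/2$. By Cauchy–Schwarz,

$$\kappa_{ij}\le1+2\sqrt3<5\qquad\text{for averaged locations.}\tag{7}$$

#### 4.1.2. The Main Argument

The first inequality is

$$\bar S(ij)\le2\pi q+\pi\sigma\kappa_{ij}\qquad\text{for }ij\in E_g.\tag{8}$$

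The second holds for any given $G$ and $V$, with $v$ uniform on $S^2$:

$$\Pr\nolimits_v\big(F_{ij}(v)\le\tau\big)\le2\tau\qquad\text{for }\tau>0.\tag{9}$$

In case (i), (7) and (8) give $\bar S(ij)\le16(q+\sigma)\le\epsilon/8$ on $E_g$. In case (ii), (8) gives $\bar S(ij)\le\pi\epsilon/64+\pi\epsilon/50<\epsilon/8$ on the stated edges. This proves the right inequality in (5).

Let $N$ count the edges $ij\in E_b$ with $C_{ij}\ne\emptyset$ and $\bar S(ij)\le\epsilon/8$, and let $E'$ consist of the other edges of $E_b$. It remains to bound $\Pr(N>\epsilon|E_b|)$.

Given $G$, $V$ and $E_b$, the functions $F_{ij}$ are fixed, and the corrupted directions are independent and uniform. By (6) and (9), $N$ is then a sum of at most $|E_b|$ independent indicators, each with mean at most $\epsilon/4$. Markov's inequality for $e^N$ gives

$$\Pr\big(N>\epsilon|E_b|\ \big|\ G,V,E_b\big)\le e^{-\epsilon|E_b|}\Big(1+\frac{(e-1)\epsilon}{4}\Big)^{|E_b|}\le e^{-\epsilon|E_b|/2}.$$

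Finally, $|E_b|$ is binomial with parameters $\binom n2$ and $pq$, and $e^{-\epsilon/2}\le1-\epsilon/3$. Therefore

$$\Pr(N>\epsilon|E_b|)\le(1-pq\epsilon/3)^{\binom n2}\le e^{-c(n-1)/6}.$$

The theorem thus follows from (8) and (9).

#### 4.1.3. Proof of Inequality (8)

For a unit vector $x$ and a nonzero vector $w$, we have $\angle(x,w)\le\pi\|x-w\|$. This is trivial if $\|x-w\|\ge1$, and otherwise the angle is at most $\arcsin\|x-w\|$.

Suppose that $jk,ki\in E_g$, and set

$$w=-\frac{\ell_{jk}(\gamma^*_{jk}+\sigma\xi_{jk})+\ell_{ki}(\gamma^*_{ki}+\sigma\xi_{ki})}{\ell_{ij}}.$$

Without the noise terms, this vector is $\gamma^*_{ij}$. If $w\ne0$, its direction lies in $\Omega(\gamma_{jk},\gamma_{ki})$, so

$$I(\gamma^*_{ij};\gamma_{jk},\gamma_{ki})\le\pi\|\gamma^*_{ij}-w\|\le\pi\sigma\,\frac{\ell_{jk}+\ell_{ki}}{\ell_{ij}}.$$

The same bounds hold if $w=0$, since $I\le\pi$. The event that $jk$ or $ki$ is corrupted has probability at most $2q$, and there we use $I\le\pi$. Hence

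$$F_{ij}(\gamma^*_{ij})\le2\pi q+\pi\sigma(\kappa_{ij}-1).\tag{10}$$

The function $F_{ij}$ is an average of distance functions on the sphere, so it is 1-Lipschitz. For $ij\in E_g$ we have $\angle(\gamma_{ij},\gamma^*_{ij})\le\pi\sigma$, and (8) follows.

#### 4.1.4. Proof of Inequality (9)

Let $u$ be a unit vector orthogonal to $\gamma_{jk}$ and $\gamma_{ki}$, chosen as a function of these two vectors. Every $\gamma\in\Omega(\gamma_{jk},\gamma_{ki})$ is orthogonal to $u$, so $\angle(v,\gamma)\ge\|v-\gamma\|\ge|u^Tv|$. Thus $F_{ij}(v)\ge\mathbb E_u|u^Tv|$, where $\mathbb E_u$ averages over the law of $u$ given $G$ and $L_{ij}$. This law does not depend on $v$.

For each fixed $u$, the variable $|u^Tv|$ is uniform on $[0,1]$, by Archimedes' theorem on spherical zones. Write $x_+=\max(x,0)$. By Jensen's inequality and Fubini's theorem,

$$\tau\Pr\nolimits_v\big(F_{ij}(v)\le\tau\big)\le\mathbb E_v\big(2\tau-F_{ij}(v)\big)_+\le\mathbb E_u\mathbb E_v\big(2\tau-|u^Tv|\big)_+\le\int_0^{2\tau}(2\tau-x)\,dx=2\tau^2.$$

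This proves (9) and completes the proof of Theorem 4.1. ∎

## 5. Conclusion

We derived the guarantee for the naive AAB statistic from a perturbation bound for one triangle and the area of a spherical zone. The bound for corrupted edges holds for any distinct camera locations. The Gaussian assumption enters only in (7), to control the effect of noise.

A natural next question is whether this argument extends to the iteratively reweighted statistic of [9]. There the weights of the triangles can depend on the direction being tested, so (9) does not apply directly.

## A. Appendix: Two Interpretations That Fail

Here "w.h.p." means with probability tending to 1 as $n\to\infty$, and $E_g$ is as in Section 2.

**Proposition A.1.** *Consider either of the following cases:*

*(a) $\sigma>0$, and $T(ij)=\bar S(ij)$ with fixed locations.*

*(b) $\sigma=0$, and $T(ij)$ is the expectation of $S(ij)$ over the samples $k$ alone.*

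*There are parameters that satisfy the hypotheses of [9] for any $C_0,C>0$ and all large $n$, such that w.h.p. every $E'\subseteq E_b$ with $|E'|\ge(1-\epsilon)|E_b|$ has $\min_{E'}T<\max_{E_g}T$.*

### A.1. Reduction to a Single Edge

In case (a), take $p=1$ and $q=\sigma=1/\log n$, and let $a\in(0,1)$ be the constant found in Section A.2. In case (b), take $np^2=\log^2n$, $q=(\log n)^{-7}$ and $a=1/(2\log^2n)$. In both cases put

$$\epsilon=\tfrac12\sin^2(a/4),\qquad m=pq\tbinom n2.$$

Then the hypotheses of [9] hold for large $n$, and moreover $q+\sigma=o(a\epsilon)$ and $\epsilon m\to\infty$. W.h.p. every $C_{ij}$ is nonempty.

Let $D_{ij}$ be the value of $T(ij)$ with $\gamma_{ij}$ replaced by $\gamma^*_{ij}$, or $0$ if $C_{ij}$ is empty. Then $T(ij)\le\angle(\gamma_{ij},\gamma^*_{ij})+D_{ij}$. By (7) and (10), $\mathbb E[D_{ij}\mid ij\in E_b]\le16(q+\sigma)$. So the expected number of corrupted edges with $D_{ij}\ge a/2$ is at most $32(q+\sigma)m/a=o(\epsilon m)$.

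A spherical cap of radius $a/2$ has normalized area $2\epsilon$. Hence the number of corrupted edges with $\angle(\gamma_{ij},\gamma^*_{ij})\le a/2$ is binomial with mean $2\epsilon m$. It follows that w.h.p. at least $(2-o(1))\epsilon m$ corrupted edges have $T<a$, while $|E_b|=(1+o(1))m$. Every admissible $E'$ contains one of these edges. It therefore suffices to find, w.h.p., an edge of $E_g$ with $T\ge a$.

### A.2. Proof in Case (a)

For an absolute constant $\beta>0$, w.h.p. each of the unit balls centered at $0$, $(10,0,0)$ and $(0,10,0)$ contains at least $\beta n$ locations. By the pigeonhole principle, the first ball contains $t_i,t_j$ with $\ell_{ij}=O(n^{-1/3})$. This pair is chosen using only $V$, so $ij\in E_g$ with probability $1-q\to1$.

The line spanned by $\gamma_{ij}$ makes an angle of at least $45^\circ$ with one of the first two coordinate axes, say the first. For $t_k$ in the ball around $(10,0,0)$, the vector $\gamma^*_{ki}$ is within $\arcsin(1/5)<15^\circ$ of that axis. Hence there is a unit vector $u\perp\gamma^*_{ki}$ with $u^T\gamma_{ij}\ge1/2$. For large $n$,

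$$|u^T\gamma^*_{jk}|\le\|\gamma^*_{jk}+\gamma^*_{ki}\|=O(n^{-1/3})<\sigma/2.$$

With probability $(1-q)^2/16$, both $jk$ and $ki$ are uncorrupted and $u^T\xi_{jk},\,u^T\xi_{ki}\ge1/2$. On this event $u^T\gamma_{jk}$ and $u^T\gamma_{ki}$ are positive. Then $u^T\gamma<0$ throughout $\Omega(\gamma_{jk},\gamma_{ki})$, and so $I(\gamma_{ij};\gamma_{jk},\gamma_{ki})\ge1/2$. For large $n$ this gives

$$T(ij)\ge\beta(1-q)^2/32\ge\beta/64=:a.$$

### A.3. Proof in Case (b)

By Chernoff's bound and a union bound, w.h.p. $|C_{ij}|\le2\log^2n$ for all pairs. Identify three disjoint sets of $r=\lfloor n/3\rfloor$ vertices with $\mathbb Z_r$. Any two of the $r^2$ triples $(i,j,k)=(x,y,x+y)$, with one vertex in each set, share at most one vertex.

For each triple, consider the event that $ij\in E_g$, that $jk,ki\in E_b$, and that $\gamma_{jk}$ and $\gamma_{ki}$ both have positive inner product with $\gamma_{ij}$. Given $V$, these events are independent, and each has probability $p^3(1-q)q^2/4$. Since $r^2p^3q^2\to\infty$, w.h.p. one of them occurs. For that triple $I(\gamma_{ij};\gamma_{jk},\gamma_{ki})\ge\pi/2$, so $T(ij)\ge\pi/(4\log^2n)\ge a$. ∎
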